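\documentclass[12pt]{article}
\usepackage{latexsym,amssymb,amsmath}

\def\QED{\hfill $\Box$\par\vskip 5pt}
\newtheorem{theorem}{Theorem}[section]

\begin{document}

\begin{center}
{\Large \bf A Short Convergence Proof for the Method}

\vspace{10pt}

{\Large \bf of Pairwise Variations with Tolerances}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We give a short direct proof of Konnov's convergence theorem for the method of
pairwise variations with tolerances, which minimizes a continuously
differentiable function over a polytope. The proof consists of two estimates:
all the steps of a stage lower the function by at least a fixed amount, and the
last point of a stage satisfies the stationarity inequality up to the current
tolerances. It needs no auxiliary lemma, no optimality condition in terms of
vertex weights, and no additional assumption. The same two estimates bound the
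complexity of the method when the gradient is Lipschitz continuous.

{\bf Key words:} Smooth optimization; polytope; pairwise variations;
threshold control; Armijo rule; convergence proof.
\end{abstract}

\section{Introduction}\label{s1}

Let $D\subset\mathbb{R}^{m}$ be a nonempty bounded polyhedron, and let
$f:\mathbb{R}^{m}\to\mathbb{R}$ be smooth on $D$, in the sense that its gradient
$f'$ exists and is continuous there. We are concerned with the problem
\begin{equation}\label{eq:prob}
\min_{x\in D} f(x).
\end{equation}
Its optimal value $f^{*}$ is finite and its solution set $D^{*}$ is nonempty.
These assumptions stay in force throughout the paper.

The conditional gradient method \cite{FW56,LP66} treats (\ref{eq:prob}) by
moving toward a vertex that minimizes the linearization of $f$. Its pairwise
variants write the iterate as a convex combination of vertices and transfer
weight from one vertex to another; see e.g. \cite{LJ15}. Extending his
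bi-coordinate method \cite{Kon16a}, Konnov \cite{Kon17} proposed to accept any
transfer for which the available weight and the rate of descent reach given
tolerances, and to reduce the tolerances when no such transfer is left. Descent
thresholds also drive the lazy methods of \cite{BPZ19}.

The main result of \cite{Kon17}, its Theorem 3.1, says that the stages of this
method are finite and that their end points accumulate only at stationary
points, which are optimal if $f$ is convex. The proof there rests on four
auxiliary statements proved beforehand. The same scheme is followed for a
related method in \cite{Kon16b} and, as regards finiteness of the stages, in
\cite{Kon18}. We know of no other proof of the theorem.

In this paper, we derive the whole theorem directly from two elementary
estimates. Both have precedents. The first bounds the step-size from below by
means of the uniform continuity of $f'$. This device is classical in line-search
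analysis, see \cite[Chapter 14]{OR70}, and uniform continuity is applied to the
conditional gradient method in \cite{Xu17}; the Lipschitz case of the
calculation is in \cite[Section 4]{Kon17}. The second estimate is, up to a
constant, the error bound of \cite[Proposition 4.1]{Kon17}, where it comes after
the convergence theorem and serves for counting iterations. Our contribution is
the observation that these two estimates, each proved below in a few lines,
replace the entire original argument.

Section \ref{s2} fixes the notation and lists the calculus facts we use.
Section \ref{s3} contains the method and the complete convergence proof.
Section \ref{s4} deduces a complexity bound. In Section \ref{s5}, we comment on
other implementations and compare the proofs.

\section{Preliminary properties}\label{s2}

A point $x^{*}\in D$ is called stationary for (\ref{eq:prob}) if it solves the
variational inequality
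\begin{equation}\label{eq:vi}
\langle f'(x^{*}),y-x^{*}\rangle\geq 0\quad\forall y\in D.
\end{equation}
Let $z^{i}$, $i\in I=\{1,\ldots,n\}$, be the vertices of $D$. Every $x\in D$ has
at least one weight vector, that is, a vector $u$ with
$$
x=\sum_{i\in I}u_{i}z^{i},\qquad \sum_{i\in I}u_{i}=1,\qquad u_{i}\geq 0,\ i\in I.
$$
If $0\leq\lambda\leq u_{i}$, then $x+\lambda(z^{j}-z^{i})\in D$, because this
point results from moving the weight $\lambda$ from $z^{i}$ to $z^{j}$. Since
$D$ is compact, the non-negative constants
$$
B=\max_{y,z\in D}\|z-y\|,\qquad M=\max_{x,y,z\in D}\langle f'(x),z-y\rangle
$$
are finite, and $f'$ is uniformly continuous on $D$. Apart from compactness, we
use only the mean value theorem and, for convex $f$, the gradient inequality
$f(x)-f(y)\leq\langle f'(x),x-y\rangle$ for $x,y\in D$.

\section{Method and its convergence}\label{s3}

We first recall the method of \cite{Kon17}. Its step-size is chosen by the
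Armijo rule \cite{Arm66}.

\medskip\noindent
{\bf Method (PVM).}\\
{\em Initialization:} Fix $w^{0}\in D$, $\beta,\theta\in(0,1)$, and positive
sequences $\{\delta_{l}\}$, $\{\varepsilon_{l}\}$ tending to zero. Put $l:=1$.\\
{\em Step 0:} Begin stage $l$ with $k:=0$ and $x^{0}:=w^{l-1}$.\\
{\em Step 1:} Take any weight vector $u^{k}$ of $x^{k}$ and look for $i,j\in I$
with
\begin{equation}\label{eq:pair}
u^{k}_{i}\geq\varepsilon_{l},\qquad
\langle f'(x^{k}),z^{i}-z^{j}\rangle\geq\delta_{l}.
\end{equation}
If there is no such pair, put $w^{l}:=x^{k}$, $l:=l+1$ and return to Step 0
{\em (restart)}. Otherwise take any such pair and any
$\gamma_{k}\in[\varepsilon_{l},u^{k}_{i}]$, and put $d^{k}:=z^{j}-z^{i}$.\\
{\em Step 2:} Let $\lambda_{k}$ be the first of the trial values
$\lambda=\gamma_{k},\theta\gamma_{k},\theta^{2}\gamma_{k},\ldots$ for which
\begin{equation}\label{eq:armijo}
f(x^{k}+\lambda d^{k})-f(x^{k})\leq\beta\lambda\langle f'(x^{k}),d^{k}\rangle.
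\end{equation}
Put $x^{k+1}:=x^{k}+\lambda_{k}d^{k}$, $k:=k+1$ and return to Step 1.
\medskip

As noted in Section \ref{s2}, $x^{k}+\lambda d^{k}\in D$ whenever
$0\leq\lambda\leq\gamma_{k}$. The weight vectors of different iterations need
not be related. In \cite{Kon17} the tolerances are also decreasing, with
$\varepsilon_{0}<1$, but this will play no role. We now prove
\cite[Theorem 3.1]{Kon17}.

\begin{theorem}\label{thm:main}
For every run of (PVM):

(i) each line-search and each stage terminates;

(ii) the sequence $\{w^{l}\}$ has limit points, and each of them solves
(\ref{eq:vi});

(iii) if $f$ is convex, then $f(w^{l})\to f^{*}$ and each limit point of
$\{w^{l}\}$ lies in $D^{*}$.
\end{theorem}
{\bf Proof.} (i) Fix a stage $l$. By uniform continuity, there is
$\tau_{l}\in(0,\varepsilon_{l}]$ such that
\begin{equation}\label{eq:tau}
B\|f'(y)-f'(x)\|\leq(1-\beta)\delta_{l}
\quad\mbox{for all }x,y\in D\mbox{ with }\|y-x\|\leq\tau_{l}B.
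\end{equation}
Let $0<\lambda\leq\tau_{l}$. Applying in turn the mean value theorem,
(\ref{eq:tau}) with $\|d^{k}\|\leq B$, and (\ref{eq:pair}), we get, for some $y$
between $x^{k}$ and $x^{k}+\lambda d^{k}$,
$$
\frac{f(x^{k}+\lambda d^{k})-f(x^{k})}{\lambda}=\langle f'(y),d^{k}\rangle
\leq\langle f'(x^{k}),d^{k}\rangle+(1-\beta)\delta_{l}
\leq\beta\langle f'(x^{k}),d^{k}\rangle.
$$
Thus every $\lambda\in(0,\tau_{l}]$ satisfies (\ref{eq:armijo}). The trial values
start at $\gamma_{k}\geq\tau_{l}$ and shrink by the factor $\theta$, so the
line-search stops with $\lambda_{k}\geq\theta\tau_{l}$. By (\ref{eq:pair}) and
(\ref{eq:armijo}), each step then lowers $f$ by at least
$\beta\theta\tau_{l}\delta_{l}$. Hence the number $N_{l}$ of steps in the stage
satisfies
\begin{equation}\label{eq:count}
N_{l}\leq\frac{f(w^{l-1})-f^{*}}{\beta\theta\tau_{l}\delta_{l}}<\infty.
\end{equation}

(ii) Let $u$ be the weight vector of $w^{l}$ that caused the restart, and let
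$y\in D$. If $u_{i}\geq\varepsilon_{l}$, then
$\langle f'(w^{l}),z^{i}-y\rangle\leq\delta_{l}$, since the failure of
(\ref{eq:pair}) gives this when $y$ is a vertex, and the left-hand side is
affine in $y$. If $u_{i}<\varepsilon_{l}$, then
$u_{i}\langle f'(w^{l}),z^{i}-y\rangle\leq M\varepsilon_{l}$. Therefore
\begin{equation}\label{eq:gap}
\langle f'(w^{l}),w^{l}-y\rangle=\sum_{i\in I}u_{i}\langle f'(w^{l}),z^{i}-y\rangle
\leq\delta_{l}+nM\varepsilon_{l}\quad\forall y\in D.
\end{equation}
Limit points of $\{w^{l}\}$ exist and lie in $D$ by compactness. They solve
(\ref{eq:vi}) because $f'$ is continuous and the right-hand side of
(\ref{eq:gap}) tends to zero.

(iii) The gradient inequality and (\ref{eq:gap}) with $y\in D^{*}$ give
\begin{equation}\label{eq:value}
0\leq f(w^{l})-f^{*}\leq\delta_{l}+nM\varepsilon_{l}\to 0.
\end{equation}
By continuity, $f$ equals $f^{*}$ at each limit point. \QED

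\section{Convergence in the Lipschitz gradient case}\label{s4}

Estimates (\ref{eq:count}) and (\ref{eq:value}) also control the total work; we
sum them over the stages as in \cite[Section 4]{Kon17}. Suppose that $f$ is
convex, that $f'$ is Lipschitz continuous on $D$ with constant $L>0$, that $D$
is not a single point, and that
\begin{equation}\label{eq:geom}
\delta_{l}=\varepsilon_{l}=\nu^{l}\delta_{0},\qquad \nu,\delta_{0}\in(0,1).
\end{equation}
Put
$$
\Phi(x)=f(x)-f^{*},\qquad C=1+nM,\qquad \kappa=\min\{1,(1-\beta)/(LB^{2})\}.
$$
Then (\ref{eq:tau}) holds with $\tau_{l}=\kappa\delta_{l}\leq\varepsilon_{l}$. In
particular, the fixed step $\lambda_{k}=\kappa\delta_{l}$ is feasible and
satisfies (\ref{eq:armijo}). It may therefore replace the line-search, and then
(\ref{eq:count}) holds without the factor $\theta$. Let $c=\beta\theta\kappa$ for
the Armijo rule and $c=\beta\kappa$ for the fixed step. In both cases,
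$$
N_{l}\leq\frac{\Phi(w^{l-1})}{c\nu^{2}\delta_{l-1}^{2}}\quad(l\geq 1),
\qquad \Phi(w^{l-1})\leq C\delta_{l-1}\quad(l\geq 2).
$$

For $\alpha>0$, let $N(\alpha)$ be the total number of steps in all the stages
$l$ with $\Phi(w^{l-1})\geq\alpha$; after these steps the error is below
$\alpha$. Any such stage with $l\geq 2$ has $N_{l}\leq C/(c\nu^{2}\delta_{l-1})$
and $1/\delta_{l-1}\leq C/\alpha$. The numbers $1/\delta_{l-1}$ grow
geometrically with ratio $1/\nu$, so their sum over these stages is at most
$C/((1-\nu)\alpha)$. Adding the first stage, we arrive at the following bound.

\begin{theorem}\label{thm:compl}
Let $f$ be convex with an $L$-Lipschitz gradient on $D$, and let
(\ref{eq:geom}) hold. Then (PVM), with either the Armijo rule or the fixed step
$\kappa\delta_{l}$, satisfies
$$
N(\alpha)\leq\frac{1}{c\nu^{2}}
\left(\frac{\Phi(w^{0})}{\delta_{0}^{2}}+\frac{C^{2}}{(1-\nu)\alpha}\right)
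\quad\forall\alpha>0.
$$
\end{theorem}

The order $O(1/\alpha)$ is the one stated in \cite[Theorem 4.1]{Kon17}, but our
constants and our fixed step are different. The step printed there is
$\bar\lambda\delta_{l}$ with
$\bar\lambda=\min\{(1-\beta)/(LB^{2}),\varepsilon_{l}\}$, whereas the calculation
uses $\bar\lambda=(1-\beta)/(LB^{2})$. Under (\ref{eq:geom}) the printed step is
at most $\delta_{l}^{2}$, which is too short for this order.

To see this, take $D=[-1,1]$, $f(x)=x^{4}/4$, $w^{0}=1$, $\delta_{0}=1/4$ and
$\nu=1/8$, so that $\delta_{l}=2r_{l}^{3}$ with $r_{l}=2^{-l-1}$. At a point
$x>0$, stage $l$ makes a step exactly when $x\geq r_{l}$, and the printed step
moves $x$ to the left by at most $8r_{l}^{6}\leq r_{l}/4$. By induction, stage
$l$ starts at or above $3r_{l}/2$ and ends in $[3r_{l}/4,r_{l})$. It thus takes
at least $r_{l}^{-5}/16$ steps and leaves an error of at least
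$\alpha_{l}=(3r_{l}/4)^{4}/4$. The work for accuracy $\alpha_{l}$ is therefore at
least a constant multiple of $\alpha_{l}^{-5/4}$.

\section{Implementation issues and comparison of the proofs}\label{s5}

Assertions (ii) and (iii) of Theorem \ref{thm:main} were obtained from the
restart test alone, so they hold for any feasible step-size rule under which the
stages terminate. One such rule is exact minimization over $[0,\gamma_{k}]$,
which gains at least $\beta\tau_{l}\delta_{l}$ per step. Another is any choice of
$\lambda_{k}\in(0,\varepsilon_{l}]$ with $\lambda_{k}\to 0$ and
$\sum_{k}\lambda_{k}=\infty$: once $\lambda_{k}\leq\tau_{l}$, each step gains at
least $\beta\lambda_{k}\delta_{l}$, while $f$ is bounded below. Hence the
divergent series rule of \cite[Section 4]{Kon17} requires neither a Lipschitz
gradient nor square summability. Also, zero weights contribute nothing to
(\ref{eq:gap}). An implementation that keeps at most $s$ positive weights may
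thus replace $n$ by $s$ in all our bounds.

We now compare Section \ref{s3} with the original proof. For assertion (i),
\cite{Kon17} uses two arguments by contradiction. Its Lemma 3.1 shows that the
line-search is finite. Its Proposition 3.1 supposes a stage to be infinite,
deduces $\lambda_{k}\to 0$, selects a pair of vertices that recurs infinitely
often, extracts a convergent subsequence of the iterates, and passes to the
limit in the rejected Armijo tests. A similar pair of indirect arguments appears
in \cite[Lemma 4 and Proposition 3]{Kon18}. Here the single number $\tau_{l}$
settles both questions and also bounds the length of the stage.

For assertions (ii) and (iii), \cite{Kon17} characterizes the solutions of a
linear program by their weights (Lemma 2.2) and derives three equivalent
stationarity conditions (Proposition 2.1). It then takes a joint limit of the
points and their weight vectors, verifies one of the conditions on the support
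of the limit weights, and concludes by monotonicity of $f(w^{l})$ and an
optimality criterion. All of this is avoided by summing over the weights before
taking the limit, since the resulting bound (\ref{eq:gap}) no longer involves
them.

\section{Conclusions}

Convergence of the method of pairwise variations follows from one estimate for
each outcome of its threshold test. A successful test guarantees a fixed
decrease of the function, and a failed test certifies approximate stationarity.
This proves Konnov's convergence theorem under its original assumptions, and
for convex functions with Lipschitz gradient the same estimates give
complexity $O(1/\alpha)$, with or without line-search.

\end{document}
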